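# A short proof of the Klartag–Mendelson theorem on empirical processes

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the bound of Klartag and Mendelson on the empirical process of squares of a $\psi_2$-bounded class of functions. The bound is proved with an exponential probability estimate and for every sample size $k$. For the latter one must add a term of order $\gamma_2^2/k$, which matters only when $\gamma_2>\sqrt k$. The proof rests on one observation: the process, divided by its own supremum plus a constant, has subgaussian increments. Neither Bernstein's inequality nor a separation of small and large deviations is needed.

## 1 Introduction

This note is devoted to a theorem of Klartag and Mendelson [8] which arose from a question on random projections. Let $\Gamma$ be a $k\times n$ matrix with independent, isotropic, subgaussian rows, and let $T\subset S^{n-1}$. How large should $k$ be for $\Gamma/\sqrt k$ to change the length of every point of $T$ by at most $\varepsilon$? When $T$ is finite, a union bound shows that $k$ of order $\varepsilon^{-2}\log(2|T|)$ is enough, and this yields the Johnson–Lindenstrauss Lemma [7]. Klartag and Mendelson replaced the logarithm by a parameter that reflects the geometry of $T$.

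The question makes sense for any class of functions. Let $X_1,\dots,X_k$ be independent points distributed according to a probability measure $\mu$. Write $\mu(h)=\int h\,d\mu$ and $\mu_k(h)=\frac1k\sum_{i=1}^k h(X_i)$, and consider the process

$$Z_f=\mu_k(f^2)-\mu(f^2).$$

Distances between functions are measured in the norm $\|f\|_{\psi_2}=\inf\{c>0:\mu(e^{f^2/c^2})\le2\}$, and the size of a class is measured by Talagrand's functional [14].

**Definition 1.1** For a metric space $(T,d)$, let

$$\gamma_2(T,d)=\inf\sup_{f\in T}\sum_{s\ge0}2^{s/2}d(f,T_s),$$

the infimum being over sequences of sets $T_s\subset T$ with $|T_0|=1$ and $|T_s|\le2^{2^s}$. For a class of functions, $\gamma_2(T)$ refers to the $\psi_2$ metric.

We prove the following form of the theorem.

**Theorem 1.2** *Let $\beta,\sigma>0$, and let $T$ be a class of functions such that $\|f\|_{\psi_2}\le\beta$ and $\|f\|_{L_4}\le\sigma$ for every $f\in T$. Given $t\ge1$, put*

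$$\varepsilon=140\,\frac{\gamma_2(T)+\beta\sqrt t}{\sqrt k}.$$

*Then, with probability at least $1-e^{-t}$,*

$$\sup_{f\in T}|Z_f|\le\sigma\varepsilon+\varepsilon^2 .$$

The $L_4$ hypothesis is no restriction: since $e^{x^2}\ge x^4/2$, one may always take $\sigma=2\beta$. In the setting of [8] we obtain the next statement.

**Corollary 1.3** *Assume that $\|f\|_{L_2}=1$ and $\|f\|_{\psi_2}\le\beta$ for every $f\in T$, and set $\gamma=\gamma_2(T)$. If $e^{-\gamma^2}<\delta<1$, then with probability larger than $1-\delta$,*

$$\sup_{f\in T}|Z_f|\le c(\delta,\beta)\max\Big\{\frac{\gamma}{\sqrt k},\frac{\gamma^2}{k}\Big\}
\qquad\text{and}\qquad
\sup_{f\in T}\Big|\sqrt{\mu_k(f^2)}-1\Big|\le c(\delta,\beta)\frac{\gamma}{\sqrt k}.$$

For $\gamma\le\sqrt k$, the first inequality is Theorem 1.3 of [8]. That theorem is printed without a restriction on $\gamma/\sqrt k$, but its proof uses one (in display (7) there), and it is false without one. Indeed, let $\mu$ be the standard gaussian measure on $\mathbb R^n$ and let $T$ consist of the linear functionals of norm one. Then $\gamma$ is of order $\sqrt n$, whereas $\sup_f Z_f\ge|X_1|^2/k-1$. For fixed $k$ and $n\to\infty$, this is of order $n/k$ with probability tending to one. Thus the term $\gamma^2/k$ is necessary.

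Estimates of this kind are known, and our contribution is the proof. Theorem 1.2 with $\beta$ in place of $\sigma$ is, up to constants, due to Dirksen [5] and Bednorz [1], following Mendelson, Pajor and Tomczak-Jaegermann [11]. Mendelson [10] obtained it with an $L_q$ radius for $q>4$, as part of a more general result on product processes.

The common obstacle is that the increments of $Z_f$ have a subexponential tail. In [8, 11, 5, 1] the chain is cut at the level where $2^s$ is of order $k$, and the two pieces are estimated by different means. The argument of [10] uses symmetrization and order statistics. The shortest proof we know of, which is also the closest to ours, is that of Liaw, Mehrabian, Plan and Vershynin [9], written for linear functionals. Extending an idea of Schechtman [13], they show that $|\Gamma x|-\sqrt k|x|$ has subgaussian increments. They first derive the concentration of $|\Gamma x|$ from Bernstein's inequality and then use it to treat the increments. At both stages, small and large deviations are handled separately.

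Like them, we pass to a process with subgaussian increments, but we choose a different one:

$$\frac{Z_f}{R^2+\sup_{g\in T}|Z_g|},$$

where $R$ is a suitable constant and $T$ may be assumed finite. Its increments are controlled at all scales at once by a single exponential moment, which comes from the fact that $e^{-y^2/2}$ has a bounded second derivative. The usual subgaussian chaining bound then gives a linear inequality for $\sup_f|Z_f|$.

Two of the ingredients have well known antecedents. Exponential moments with a quadratic correction are the basic tool for self-normalized sums; see de la Peña, Klass and Lai [3], Delyon [4], and Bercu and Touati [2]. For a sum of products $uv$, the usual correction is the empirical sum of $u^2v^2$, while ours involves $v^2$ alone. The device of bounding a quadratic process in terms of itself appears in the work of Rudelson [12].

A small variation of the proof gives the embedding theorem with the dependence on $\beta$ that was obtained, and shown to be optimal, by Jeong, Li, Plan and Yılmaz [6].

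**Theorem 1.4** *Let $\Gamma$ be a $k\times n$ matrix with independent rows $X_i$ that satisfy $\mathbb E\langle X_i,x\rangle^2=|x|^2$ and $\|\langle X_i,x\rangle\|_{\psi_2}\le\beta|x|$ for all $x\in\mathbb R^n$. For every $T\subset S^{n-1}$ and $t\ge1$, with probability at least $1-e^{-t}$,*

$$\sup_{x\in T}\Big|\frac{|\Gamma x|}{\sqrt k}-1\Big|\le C\beta\sqrt{\log(e\beta)}\;\frac{\gamma_2(T,|\cdot|)+\sqrt t}{\sqrt k}.$$

Finally, some conventions. The Euclidean norm is $|\cdot|$, the letter $C$ stands for an absolute constant, and $c(\delta,\beta)$ depends only on its arguments. To avoid questions of measurability, a bound on a supremum over an uncountable class is understood to hold for each countable subclass. For a separable process, such as the one in Theorem 1.4, this bounds the full supremum.

## 2 Generic chaining

We need only the basic chaining bound for subgaussian increments [14]. We include the standard proof, in which the chain starts at a level determined by the desired probability, as in [5].

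**Proposition 2.1** *Let $F$ be a finite subset of the ball of radius $\beta$ about the origin in a normed space. Let $(Y_f)_{f\in F\cup\{0\}}$ be random variables with $Y_0=0$ such that, for all $f,g\in F\cup\{0\}$ and $t>0$,*

$$Pr\big(|Y_f-Y_g|>\sqrt t\,\|f-g\|\big)\le2e^{-t}.\tag{1}$$

*Then for every $t\ge1$, with probability at least $1-e^{-t}$,*

$$\max_{f\in F}|Y_f|\le5\big(\gamma_2(F,\|\cdot\|)+\beta\sqrt t\big).$$

**Proof.** Since $F$ is finite, the infimum in Definition 1.1 is attained by a sequence $(T_s)$ with $T_s=F$ for large $s$. Choose the integer $m\ge0$ with $t\le2^m<2t$. For $s\ge m$ let $\pi_sf$ be a point of $T_s$ nearest to $f$, and put $\pi_{m-1}f=0$.

For each $s\ge m$ there are at most $4^{2^s}$ pairs $(\pi_sf,\pi_{s-1}f)$. Apply (1) to each of them, with $4\cdot2^s$ in place of $t$. The probability that some pair fails is at most

$$\sum_{s\ge m}2(4e^{-4})^{2^s}\le3(4e^{-4})^{2^m}\le e^{-2^m}\le e^{-t}.$$

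If none fails, then for every $f\in F$, by telescoping and the triangle inequality,

$$|Y_f|\le2\sum_{s\ge m}2^{s/2}\|\pi_sf-\pi_{s-1}f\|\le2\sqrt{2t}\,\beta+2(1+\sqrt2)\,\gamma_2(F,\|\cdot\|).\qquad\blacksquare$$

## 3 Empirical processes

The next lemma is the only place where the distribution of the sample is used.

**Lemma 3.1** *Let $\|u\|_{\psi_2}\le1$, $v\in L_4$ and $t>0$. With probability at least $1-2e^{-t}$,*

$$|\mu_k(uv)-\mu(uv)|\le\tfrac12\mu_k(v^2)+\|v\|_{L_4}^2+\frac tk .$$

**Proof.** The second derivative of $e^{-y^2/2}$ is $(y^2-1)e^{-y^2/2}\le1$. Hence the function $a\mapsto e^{ab-a^2/2}=e^{b^2/2}e^{-(a-b)^2/2}$ has second derivative at most $e^{b^2/2}$. By Taylor's formula at $a=0$,

$$e^{ab-a^2/2}\le1+ab+\tfrac12a^2e^{b^2/2}\qquad\text{for all }a,b\in\mathbb R.$$

Substitute $a=v$ and $b=u$, and integrate. Since $\mu(e^{u^2})\le2$, the Cauchy–Schwarz inequality gives

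$$\tfrac12\mu\big(v^2e^{u^2/2}\big)\le\|v\|_{L_4}^2,\tag{2}$$

and so $\mu(e^{uv-v^2/2})\le\exp\big(\mu(uv)+\|v\|_{L_4}^2\big)$. By independence,

$$\mathbb E\exp\Big(k\big[\mu_k(uv)-\mu(uv)-\tfrac12\mu_k(v^2)-\|v\|_{L_4}^2\big]\Big)\le1 .$$

Now apply Markov's inequality, once for $u$ and once for $-u$. ∎

There is no restriction on the size of $v$ in Lemma 3.1, which is why one estimate covers all deviations. The price is the random term $\mu_k(v^2)$. For $v$ proportional to $f+g$, this term is controlled by the supremum we wish to bound.

**Lemma 3.2** *Let $F$ be a finite class of $\psi_2$ functions, and let $R>0$ satisfy $\|f\|_{L_4}\le R$ for all $f\in F$. Set*

$$M=\max_{f\in F}|Z_f|,\qquad Y_f=\frac{R\sqrt k}{7}\cdot\frac{Z_f}{M+R^2}.$$

*Then $(Y_f)_{f\in F\cup\{0\}}$ satisfies (1) for the $\psi_2$ norm.*

**Proof.** Fix $t>0$ and $f,g\in F\cup\{0\}$. We may assume that $d=\|f-g\|_{\psi_2}>0$. Define $\lambda>0$ by $\lambda^2R^2=t/k$, and let

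$$u=\frac{f-g}{d},\qquad v=\lambda(f+g),\qquad\text{so that}\quad uv=\frac\lambda d\,(f^2-g^2).$$

We have $\|v\|_{L_4}^2\le4\lambda^2R^2$. Also, for every outcome of the sample,

$$\tfrac12\mu_k(v^2)\le\lambda^2\big(\mu_k(f^2)+\mu_k(g^2)\big)\le2\lambda^2(M+R^2).$$

By Lemma 3.1, with probability at least $1-2e^{-t}$,

$$\frac\lambda d\,|Z_f-Z_g|\le2\lambda^2(M+R^2)+4\lambda^2R^2+\lambda^2R^2\le7\lambda^2(M+R^2).$$

Since $\lambda R\sqrt k=\sqrt t$, this says that $|Y_f-Y_g|\le\sqrt t\,d$. ∎

**Proof of Theorem 1.2.** We may assume that $\varepsilon<\infty$. By monotone convergence, it suffices to bound $M=\max_{f\in F}|Z_f|$ for a finite $F\subset T$. Replacing each point of each $T_s$ by a nearest point of $F$ shows that $\gamma_2(F)\le2\gamma_2(T)$.

Apply Lemma 3.2 with $R=\sigma+\varepsilon$, and then Proposition 2.1. With probability at least $1-e^{-t}$,

$$\frac{R\sqrt k}{7}\cdot\frac{M}{M+R^2}\le10\big(\gamma_2(T)+\beta\sqrt t\big)=\frac{\varepsilon\sqrt k}{14}.$$

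Thus $2RM\le\varepsilon M+\varepsilon R^2\le RM+\varepsilon R^2$, that is, $M\le\varepsilon R=\sigma\varepsilon+\varepsilon^2$. ∎

**Proof of Corollary 1.3.** Take $\sigma=2\beta$ and $t=1+\log(1/\delta)$, so that $e^{-t}<\delta$. Since $\gamma^2>\log(1/\delta)$, we have $t\le\big(1+1/\log(1/\delta)\big)\gamma^2$. Hence $\varepsilon\le c(\delta,\beta)\gamma/\sqrt k$, and the first inequality follows from Theorem 1.2.

The second follows from the fact that, for $x\ge0$, $\sigma\ge1$ and $\varepsilon>0$,

$$|x^2-1|\le\sigma\varepsilon+\varepsilon^2\quad\Longrightarrow\quad|x-1|\le2\sigma\varepsilon .\tag{3}$$

Indeed, if $r=|x-1|>2\sigma\varepsilon$, then $\sigma\varepsilon+\varepsilon^2<r/2+r^2/4<\max\{r,r^2\}\le|x^2-1|$. ∎

**Remark:** For a class in the unit ball of $L_2$, using Hölder's inequality in (2) improves the dependence on $\sigma$.

**Theorem 3.3** *In the setting of Theorem 1.2, assume also that $\sigma\ge1$ and that $\|f\|_{L_2}\le1$ for all $f\in T$. Put $p=\log(e\sigma)$. Then, with probability at least $1-e^{-t}$,*

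$$\sup_{f\in T}|Z_f|\le e\sqrt p\,\varepsilon+p\,\varepsilon^2 .$$

**Proof.** Use the norm $\sqrt p\,\|\cdot\|_{\psi_2}$ throughout. If $u$ has norm at most one, then $\mu(e^{pu^2})\le2$. By Hölder's inequality, and by (2) applied to $\sqrt p\,u$,

$$\tfrac12\mu\big(v^2e^{u^2/2}\big)\le\tfrac12\,\mu(v^2)^{1-1/p}\,\mu\big(v^2e^{pu^2/2}\big)^{1/p}\le\|v\|_{L_2}^{2-2/p}\|v\|_{L_4}^{2/p}.$$

The right-hand side may therefore replace $\|v\|_{L_4}^2$ in Lemma 3.1. For $v=\lambda(f+g)$ it is at most $4\lambda^2\sigma^{2/p}\le4\lambda^2e^2$. Since $\mu(f^2)\le1$, the proof of Lemma 3.2 now works for every $R\ge e$. The change of norm multiplies $\gamma_2(T)$ and $\beta$ by $\sqrt p$, so the proof of Theorem 1.2 applies with $e$ and $\sqrt p\,\varepsilon$ in place of $\sigma$ and $\varepsilon$. ∎

## 4 Applications to random embeddings

**Proof of Theorem 1.4.** Let $\mu$ be the average of the laws of the rows. For $h\ge0$, the arithmetic-geometric mean inequality gives

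$$\mathbb E\prod_{i=1}^kh(X_i)\le\mu(h)^k .$$

This is all that Lemma 3.1 requires of the sample, so the results of Section 3 apply even if the rows have different laws.

For $x\in\mathbb R^n$ let $f_x=\langle\cdot,x\rangle$. With respect to $\mu$, we have $\|f_x\|_{L_2}=|x|$ and $\|f_x\|_{\psi_2}\le\beta|x|$. In particular $\beta\ge1$, and by linearity

$$\gamma_2(\{f_x:x\in T\})\le\beta\,\gamma_2(T,|\cdot|).$$

Moreover, $Z_{f_x}=|\Gamma x|^2/k-1$ for $x\in T$, and this is continuous in $x$.

Apply Theorem 3.3 with $\sigma=2\beta$, and then (3) with $e$ and $\sqrt p\,\varepsilon$ in place of $\sigma$ and $\varepsilon$. With probability at least $1-e^{-t}$,

$$\sup_{x\in T}\Big|\frac{|\Gamma x|}{\sqrt k}-1\Big|\le280\,e\,\beta\sqrt{\log(2e\beta)}\;\frac{\gamma_2(T,|\cdot|)+\sqrt t}{\sqrt k}.\qquad\blacksquare$$

Taking $t=1$ recovers Theorems 1.4 and 4.1 of [8] whenever $\gamma_2(T,|\cdot|)$ is bounded below by an absolute constant. As observed in [9], such a condition is implicit in those theorems, since they fail when $T$ is a single point.
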